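# Network flow rounding for the allocation of foldable and standard containers with vessel capacities and container returns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the purchase, storage and repositioning of standard and foldable containers over many ports and periods, with known demands and linear costs. Myung and Moon solved this problem by a minimum cost flow when vessels are uncapacitated and the supply of each container type is fixed in advance. We extend their result to integer vessel capacities shared by the two types and to loaded containers that return as empties of the same type. Our polynomial time algorithm finds a feasible integer plan whose cost exceeds the linear programming bound by at most the cost of buying and storing a small reserve at each affected port. The reserve depends only on the folding ratio $N$. For vessel capacities alone it is $N+O(\sqrt N)$ containers per port, and no guarantee against the linear programming bound can use fewer than $N-1$. Against the integer optimum, a guarantee of $(1/2-\varepsilon)N$ containers per port is NP-hard.

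*Keywords:* Foldable container; Empty container repositioning; Network flow; Additive approximation

## 1. Introduction

We consider a carrier that must provide empty containers to its customers at several ports over a finite horizon. Containers accumulate where imports dominate and run short where exports dominate, so the carrier has to store them, move them, or buy new ones. Foldable containers make the moves cheaper, since $N$ folded containers fit into the vessel slot of one standard container. Folding and unfolding have a cost, however, and the two types must be planned together.

Moon et al. [10] formulated this problem as an integer program with vessel capacities and proposed heuristics. Myung and Moon [12] showed that the problem without capacities is a single commodity minimum cost flow problem, so that an optimal integer plan can be found in polynomial time. They pointed out two limitations. Their network cannot express a capacity shared by the two types. It also treats the supply of each type as given, although the containers handed to customers now are the ones that come back later.

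Table 1 lists the closest studies. Moon and Hong [11] added the location of folding facilities and developed heuristics. Wang et al. [13] used a network flow model and a revised network simplex method in an exact approach to choosing the ship type on a given route. To our knowledge, no earlier polynomial time algorithm for the capacitated integer problem has an error, counted in containers, that is independent of the horizon. Results on general integer multicommodity flows restrict the network. For example, the additive error of Bodlaender et al. [4] depends on the vertex cover number, and the results of Majthoub Almoghrabi et al. [9] concern series-parallel digraphs.

**Table 1.** Closest studies with standard and foldable containers.

| Paper | Setting | Methodology |
|---|---|---|
| Moon et al. [10] | Shared capacities | Integer program and heuristics |
| Moon and Hong [11] | Folding facility decisions | LP-based and genetic heuristics |
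| Myung and Moon [12] | No capacities, given supplies | Exact polynomial time flow algorithm |
| Wang et al. [13] | Ship type on a given route | Revised network simplex method |
| This study | Shared capacities and returns | Polynomial time flow rounding, with lower bounds |

We remove both limitations at the price of a reserve of containers bought in the first period. For any integer $q\ge1$, it is enough to keep $q$ standard and $N+\lceil N/(2q)\rceil$ foldable containers at each port served by a capacitated vessel. For $N=4$ this is one standard and six foldable containers, whatever the number of ports, periods and sailings. Returns require one more container of each type at the ports involved. When neither feature is present, the reserve is zero and we recover the exact solvability proved in [12]. We also show that each feature alone makes the problem NP-hard.

The algorithm combines several known devices. Rounding one binary digit at a time goes back to Beck and Spencer [3], and Doerr [7] studied rounding under hard constraints. Knuth [8] controlled partial sums by a network flow. Our padding to a power of two follows Alon [2], and safety stocks were used to follow a fluid solution by Dai and Weiss [5]. The new part is a sequence of roundings that keeps two flows of unequal item size within common capacities, while the total inventory error stays near one slot of folded containers.

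Section 2 formulates the problem. Section 3 gives the networks and the main theorem, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Problem definition and model formulation

Empty containers are repositioned on *lanes*. A lane $e=(i,j,t)$ starts at port $i$ in period $t$ and ends at port $j$ in period $t+\tau_{ij}$, within the horizon. Demand is of two kinds, and either container type can serve either kind. A container used for *ordinary demand* leaves the model, as in [12]. A container used for a *tracked shipment* is taken at one port and period and is returned empty, with the same type, at a given port in a later period. Foldable containers are unfolded when they are supplied, returned or used. They are folded when they are bought, stored or repositioned.

All numerical data are nonnegative integers. The superscript $X\in\{S,F\}$ denotes standard or foldable containers. The parameters are as follows.

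- $P=\{1,\dots,n_p\}$, $T=\{1,\dots,n_t\}$: ports and periods
- $E$: lanes; $E_c\subseteq E$: capacitated lanes; $K_e$: number of slots on $e\in E_c$
- $N\ge1$: number of folded containers per slot
- $R$: tracked shipments; $V_r$: number of containers needed for $r\in R$
- $D_{it}$, $W^X_{it}$: ordinary demand and given supply at port $i$ in period $t$
- $A^X_i$, $H^X_i$, $C^X_e$: unit purchasing, storage and repositioning costs
- $L^U_i$, $L^F_i$: unit unfolding and folding costs.

The decision variables are as follows.

- $s_e$, $f_e$: standard and foldable containers sent on lane $e$
- $x_{it}$, $z_r$: foldable containers used for $D_{it}$ and for shipment $r$, the rest being standard
- $y^X_{it}$, $I^X_{it}$: purchases and ending inventories, with $I^X_{i0}=0$
- $g_{it}$: number of containers unfolded minus number folded.

For a vector $v$ indexed by lanes or by shipments, let $\partial_{it}v$ be the sum of its entries that end at $(i,t)$ minus the sum of those that start at $(i,t)$. The net number of containers drawn from the stock of port $i$ in period $t$ is the constant
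$$B_{it}=D_{it}-W^S_{it}-W^F_{it}-\partial_{it}V .$$
Of these, $g_{it}$ are foldable. The constraints, for all $i\in P$ and $t\in T$, are therefore

$$g_{it}=x_{it}-W^F_{it}-\partial_{it}z, \tag{1}$$
$$I^S_{it}=I^S_{i,t-1}+y^S_{it}+\partial_{it}s+g_{it}-B_{it}, \tag{2}$$
$$I^F_{it}=I^F_{i,t-1}+y^F_{it}+\partial_{it}f-g_{it}, \tag{3}$$
$$s_e+f_e/N\le K_e \quad (e\in E_c), \tag{4}$$
$$s,f,y\ge0,\qquad 0\le x\le D,\qquad 0\le z\le V, \tag{5}$$
$$I\ge0. \tag{6}$$

With $[a]^+=\max\{a,0\}$, the total cost is the convex function
$$c=\sum_{e\in E}(C^S_es_e+C^F_ef_e)+\sum_{i,t,X}(A^X_iy^X_{it}+H^X_iI^X_{it})+\sum_{i,t}\big(L^U_i[g_{it}]^++L^F_i[-g_{it}]^+\big).$$

A *fractional plan* is a rational solution of (1)–(6), and a *plan* is an integer solution. Plans always exist because purchases are unlimited. Let OPT be the minimum cost of a plan and LP the minimum cost of a fractional plan. The latter is found by linear programming. The problem of Myung and Moon [12] is the case $E_c=R=\emptyset$, and (4) is the capacity constraint of Moon et al. [10].

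Our algorithm works with *drafts*, which are rational solutions of (1)–(5). A draft may have negative inventories, and its cost is given by the same formula. We call $s_e+f_e/N$ the *load* of a lane, and we call the lane *full* if (4) holds with equality. Finally, $P_c$ is the set of ports where a capacitated lane starts or ends, and $P_R$ is the set of ports where a tracked shipment starts or ends.

## 3. Network flow model

We turn an optimal fractional plan into a plan by a sequence of minimum cost flow computations on three networks. Each computation uses the following form of the integrality theorem for flows [1]. To *round $a$ with step $h$* means to replace it by $h\lfloor a/h\rfloor$ or $h\lceil a/h\rceil$. The change is less than $h$. If $a$ and $h$ are both multiples of $\delta>0$, the change is a multiple of $\delta$ and is at most $h-\delta$.

**Lemma 1.** *Consider a rational flow, with negative values allowed, whose net outflow at every node is a multiple of a rational $h>0$. Suppose that each arc cost is affine between consecutive multiples of $h$. Then one minimum cost flow computation rounds every arc value with step $h$, without changing any net outflow or increasing the cost.*

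**Proof.** Bound each arc by the two roundings of its value and divide all flows by $h$. This gives a minimum cost flow problem with affine costs and with integer bounds and net outflows. The given flow is feasible for it, and it has an integer optimal solution. □

### 3.1. The three networks

The *port network* is the network of [12] with its demand nodes eliminated. It has a node $0$ and nodes $(i,t,S)$ and $(i,t,F)$. Its arcs carry

- $y^X_{it}$ from $0$ to $(i,t,X)$;
- $I^X_{it}$ from $(i,t,X)$ to $(i,t+1,X)$, or to $0$ if $t=n_t$;
- $s_e$ and $f_e$ along lane $e$, between $S$-nodes and between $F$-nodes respectively;
- $g_{it}$ from $(i,t,F)$ to $(i,t,S)$.

Each arc has the cost of its variable. By (2) and (3), a draft is a flow with integer net outflows.

Suppose that $z$ and $1/h$ are integer. The operation $\mathrm{Port}(h)$ applies Lemma 1 to this flow, keeps $z$, and recovers $x$ from (1). It rounds every variable with step $h$ and does not increase the cost. It preserves (1)–(3), and it preserves (5) because the bounds there are integers. Constraint (4) must be checked at each use.

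The *lane network* lets us change $s_e$ and $f_e$ together in a fixed proportion.

**Lemma 2.** *Suppose we are given a draft, a set $E'\subseteq E_c$, integers $\alpha,\beta$, a step $h>0$ and numbers $v_e$ for $e\in E'$. Let $h$ and all $v_e$ be multiples of a rational $\delta>0$. In polynomial time we can round each $v_e$ with step $h$ to a value $v'_e$ such that the following holds. If $(v'_e-v_e)(\alpha,\beta)$ is added to $(s_e,f_e)$ for every $e\in E'$ and the inventories are recomputed from (2) and (3), then*

1. *the cost does not increase;*
2. *each $I^S_{it}$ changes by at most $|\alpha|(h-\delta)$ and each $I^F_{it}$ by at most $|\beta|(h-\delta)$;*
3. *all changes are multiples of $\delta$, and inventories outside $P_c$ are unchanged.*

**Proof.** Take a node $0$ and nodes $(i,t)$. Each lane $e\in E'$ is an arc with flow $v_e$ and unit cost $\alpha C^S_e+\beta C^F_e$. An arc from $(i,t)$ to $(i,t+1)$, or to $0$ if $t=n_t$, has flow $J_{it}=\sum_{t'\le t}\partial_{it'}v$ and unit cost $\alpha H^S_i+\beta H^F_i$. This flow is a circulation, so Lemma 1 applies.

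The result is again a circulation, and hence $J'_{it}=\sum_{t'\le t}\partial_{it'}v'$. The two inventories at $(i,t)$ therefore change by $\alpha(J'_{it}-J_{it})$ and $\beta(J'_{it}-J_{it})$. It follows that the cost of the draft changes by the same amount as the cost of the circulation. The other claims hold because $J_{it}$ is a multiple of $\delta$ and is zero outside $P_c$. □

We denote this operation by $\mathrm{Lane}(E',v,h;\alpha,\beta)$. Constraint (4) and the nonnegativity of $s$ and $f$ must be checked at each use.

The *shipment network* decides the container types for the tracked shipments.

**Lemma 3.** *Any fractional plan can be turned in polynomial time into a draft of no greater cost in which $z$ is integer. Each inventory changes by less than $1$, and inventories outside $P_R$ are unchanged.*

**Proof.** Take a node $0$ and, for $i\in P_R$ and $t\in T$, nodes $(i,t)$ and $(i,t)'$. Identify $(i,n_t+1)$ with $0$. The arcs carry

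- $g_{it}$ from $(i,t)$ to $(i,t)'$, with its folding and unfolding cost;
- $x_{it}$ from $(i,t)'$ to $0$, at no cost;
- $z_r$ from the primed node where $r$ starts to the primed node where it ends, at no cost;
- $G_{it}=\sum_{t'\le t}g_{it'}$ from $(i,t+1)$ to $(i,t)$, at unit cost $H^S_i-H^F_i$.

The net outflow is $0$ at $(i,t)$. By (1) it is $W^F_{it}$ at $(i,t)'$, so it is also an integer at node $0$. Apply Lemma 1 with $h=1$. The new values satisfy (1) and (5), and the new $G_{it}$ are the partial sums of the new $g_{it}$.

Keep $s$, $f$ and $y$, and recompute the inventories. If $G_{it}$ changes by $\Delta$, then $|\Delta|<1$, and $I^S_{it}$ and $I^F_{it}$ change by $\Delta$ and $-\Delta$. Hence the total cost changes by the same amount as the cost of the flow. □

### 3.2. Rounding under shared capacities

The next lemma is the main step. We first move to a grid of width $1/(2q)$. We then adjust only standard containers until every lane is either full or safe to round. Foldable containers are then moved in whole slots only once.

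**Lemma 4.** *Let $p$ be a fractional plan with integer $z$, and let $q\ge1$ be an integer. In polynomial time we can find an integer draft of cost at most $c(p)$ whose inventories are nonnegative outside $P_c$ and satisfy*
$$I^S_{it}\ge-q,\qquad I^F_{it}\ge-N-\lceil N/(2q)\rceil\qquad(i\in P_c,\ t\in T).$$

**Proof.** Put $m=2q$. Call a draft *$\delta$-regular* if all its variables are multiples of $\delta$, and so is $f_e/N$ for every $e\in E_c$. The vector $z$ stays fixed throughout.

*Step 0: reaching a fine grid.* Let $p^0$ be a plan with the same $z$, with $x=s=f=0$, and with enough purchases to satisfy (6). Let $Q$ be $N$ times a common denominator of the entries of $p$. Choose the least $\ell\ge1$ with $2^\ell>Q^2c(p^0)$, and set
$$\lambda=Q\lfloor2^\ell/Q\rfloor/2^\ell,\qquad p^1=\lambda p+(1-\lambda)p^0 .$$
The entries of $\lambda p$ are multiples of $N2^{-\ell}$. The entries of $(1-\lambda)p^0$ are multiples of $2^{-\ell}$ and vanish on the lanes. Thus $p^1$ is a fractional plan that is $\delta_0$-regular for $\delta_0=2^{-\ell}/m$. Since $0\le1-\lambda<Q/2^\ell$ and $c(p)\ge0$, convexity gives
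$$c(p^1)<c(p)+1/Q. \tag{7}$$
We measure all later changes from $p^1$, whose inventories are nonnegative.

*Step 1: coarsening the grid.* For $\delta=\delta_0,2\delta_0,4\delta_0,\dots,1/(2m)$, we turn a $\delta$-regular draft into a $2\delta$-regular one. Call a multiple of $\delta$ *odd* or *even* according to its quotient by $\delta$. Every $K_e$ is even, so a lane with odd load has spare capacity at least $\delta$. We perform three operations.

(a) Let $E'$ consist of the lanes of $E_c$ on which $s_e$ and $f_e/N$ are both odd. Apply $\mathrm{Lane}(E',s,2\delta;1,-N)$. Both quantities were at least $\delta$, and they change by $\delta$ in opposite directions. They become even and stay nonnegative, and the load is unchanged.

(b) Let $E'$ consist of the lanes of $E_c$ on which $f_e/N$ is still odd. Apply $\mathrm{Lane}(E',f/N,2\delta;0,N)$. On these lanes $s_e$ is even, so the load was odd. A change of $f_e/N$ by $\delta$ therefore preserves (4), and it preserves $f_e\ge0$.

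(c) Apply $\mathrm{Port}(2\delta)$. For $e\in E_c$, the value $f_e$ is now a multiple of $2N\delta$ and does not change. The value $s_e$ changes only if it is odd, and then by $\delta$. In that case the load was odd, so (4) is preserved.

The draft is now $2\delta$-regular. At a port of $P_c$, each standard inventory has changed by at most $2\delta$ and each foldable inventory by at most $(2N+1)\delta$. Elsewhere the change is at most $\delta$. The values of $\delta$ used in Step 1 sum to less than $1/m$.

*Step 2: making each lane safe or full.* The draft is now $1/m$-regular. Call $e\in E_c$ *safe* if
$$f_e\le N(K_e-\lceil s_e\rceil). \tag{8}$$
By (4), a lane with integer $s_e$ is safe. For each unsafe lane define
$$v_e=s_e-\lfloor s_e\rfloor,\qquad k_e=m\,(K_e-f_e/N-\lfloor s_e\rfloor).$$
The number $k_e$ is an integer. We have $0<v_e\le k_e/m$ by (4), and $k_e<m$ because (8) fails.

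For each $k$ such that $E_k=\{e\text{ unsafe}:k_e=k\}$ is nonempty, apply $\mathrm{Lane}(E_k,v,k/m;1,0)$. Each $v_e$ becomes $0$ or $k_e/m$. In the first case $s_e$ drops to $\lfloor s_e\rfloor$ and the lane is safe. In the second case the lane is full. Foldable inventories do not change, and each standard inventory changes by at most
$$\sum_{k=1}^{m-1}\frac{k-1}{m}=\frac{(m-1)(m-2)}{2m}\le q-1 .$$

*Step 3: rounding the full lanes.* Let $E'$ be the set of full lanes and apply $\mathrm{Lane}(E',s,1;1,-N)$. These lanes stay full, and $s_e$ becomes an integer in $[0,K_e]$. Hence $f_e=N(K_e-s_e)\ge0$. Every lane of $E_c$ is now safe.

*Step 4: rounding everything else.* Apply $\mathrm{Port}(1)$. The right side of (8) is an integer, so (4) holds even if $s_e$ and $f_e$ are both rounded up. We obtain an integer draft.

In Steps 2–4 all variables are multiples of $1/m$. The inventory changes are therefore bounded as in Table 2.

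**Table 2.** Bounds on the change of one inventory variable.

| Step | $I^S_{it}$, $i\in P_c$ | $I^F_{it}$, $i\in P_c$ | $i\notin P_c$ |
|---|---|---|---|
| 1 | $<2/m$ | $<(2N+1)/m$ | $<1/m$ |
| 2 | $q-1$ | $0$ | $0$ |
| 3 | $1-1/m$ | $N(1-1/m)$ | $0$ |
| 4 | $1-1/m$ | $1-1/m$ | $1-1/m$ |
| Total | $<q+1$ | $<N+N/m+1$ | $<1$ |

The totals are strict and the final inventories are integers, which gives the stated lower bounds.

No step after Step 0 increases the cost. The final cost is an integer and $c(p)$ is a multiple of $1/Q$, so (7) implies that the final cost is at most $c(p)$. We have used at most $3\ell+|E_c|+2$ flow computations. Both $\ell$ and the lengths of all numbers are polynomial in the size of the input. □

We can now state the main result. For an integer $q\ge1$, define the *reserve* of port $i$ by
$$(\rho^S_i,\rho^F_i)=\mathbf 1[i\in P_c]\cdot\Big(q,\ N+\Big\lceil\frac N{2q}\Big\rceil\Big)+\mathbf 1[i\in P_R]\cdot(1,1).$$

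**Theorem 1.** *For every instance and every integer $q\ge1$, we can find in polynomial time an integer solution of (1)–(6) whose cost is at most*
$$\mathrm{LP}+\sum_{i\in P}\ \sum_{X\in\{S,F\}}\rho^X_i\,\big(A^X_i+n_tH^X_i\big).$$

**Proof.** Buying one more container of type $X$ at port $i$ in period 1 raises $I^X_{it}$ by one for every $t$. It adds $A^X_i+n_tH^X_i$ to the cost and affects nothing else.

Start from an optimal fractional plan and apply Lemma 3. Buy one more container of each type at each port of $P_R$. This restores (6) and gives a fractional plan with integer $z$. Apply Lemma 4, and buy $q$ more standard and $N+\lceil N/(2q)\rceil$ more foldable containers at each port of $P_c$. The result is a plan with the stated cost. □

If $E_c=R=\emptyset$, the plan is optimal and $\mathrm{OPT}=\mathrm{LP}$, which is the conclusion of Myung and Moon [12]. In general the reserve does not grow with the number of periods or lanes. By comparison, rounding every lane flow down can lose almost one container of each type on every lane, and these losses accumulate over the horizon.

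To count the error in containers, call an instance a *unit instance* if all purchasing prices are $1$, all storage costs are $0$, and $R=\emptyset$. The other costs are arbitrary. Taking $q=\lceil\sqrt{N/2}\rceil$, so that $N/(2q)\le q$, gives the following bound.

**Corollary 1.** *On unit instances, a plan of cost at most $\mathrm{LP}+\big(N+2\lceil\sqrt{N/2}\rceil\big)n_p$ can be found in polynomial time.*

## 4. Lower bounds

In the instances below every lane takes one period, repositioning costs depend only on the pair of ports and the container type, and unspecified costs are zero. The horizon is divided into *rounds*. In each round total supply equals total demand, and nothing is in transit when the round ends. Consequently:

(∗) At the end of each round, the total inventory equals the number of containers bought so far.

The first result shows that the leading term $N$ in Corollary 1 is best possible.

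**Theorem 2.** *For all $N\ge2$ and $n_p\ge4$, there is a unit instance with $\mathrm{LP}=0$ and $\mathrm{OPT}\ge(N-1)(n_p-3)$.*

**Proof.** Let $n=n_p-2$ and $\Gamma=(N-1)(n-1)$. The ports are $o$, $d$ and $1,\dots,n$. Every lane has capacity $1$, and sending a foldable container to $d$ costs $\Gamma$. For $v\in\{1,\dots,n-1\}$, a round of type $v$ has three periods.

1. Port $o$ is supplied with $N$ foldable containers and one standard container. Lanes run from $o$ to $v$ and from $o$ to $n$.
2. Port $v$ has demand $1$ and port $n$ has demand $N-1$. Lanes run from $v$ to $d$ and from $n$ to $d$.
3. Port $d$ has demand $1$.

A *block* is a sequence of rounds in which the vector counting the completed rounds of each type takes every value modulo $N$ at the end of some round. The instance consists of $(N+2)\Gamma$ blocks.

A fractional plan sends $(s,f)=(1-1/N,\,1)$ to $v$ and $(1/N,\,N-1)$ to $n$, and forwards the standard parts to $d$. Thus $\mathrm{LP}=0$.

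A plan of cost less than $\Gamma$ sends no foldable container to $d$ and buys $\pi<\Gamma$ containers. We show that these two properties are contradictory. Count the following three kinds of events.

- *A container is bought.* This happens $\pi$ times.
- *A standard container is used at one of the ports $1,\dots,n$.* The total standard supply equals the total demand at $d$. That demand is met by standard containers or by foldable containers bought at $d$. So this event happens at most $\pi$ times.
- *A lane leaving $o$ is not full.* The total capacity of these lanes equals the volume, in slots, supplied at $o$. Their unused capacity is thus at most the final inventory at $o$, which is at most $\pi$ by (∗). A lane that is not full wastes at least $1/N$ slot, so this event happens at most $N\pi$ times.

There are fewer than $(N+2)\Gamma$ events, so some block contains none. In that block, every lane leaving $o$ carries either one standard container or $N$ foldable ones, and every demand at a port $v\le n-1$ is met by a foldable container. The foldable inventory of $v$ therefore decreases by $1$ modulo $N$ in a round of type $v$, and it is unchanged in the other rounds.

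At the end of some round of the block, all these $n-1$ inventories are congruent to $N-1$ modulo $N$. The total inventory is then at least $\Gamma>\pi$, contradicting (∗). □

By Corollary 1 and Theorem 2, the supremum of $(\mathrm{OPT}-\mathrm{LP})/n_p$ over unit instances lies between $N-1$ and $N+\sqrt{2N}+2$.

The factor $n_t$ in Theorem 1 is also needed, up to a constant. Run the above instance twice in succession, set all storage costs to $1$, and raise the cost of sending a foldable container to $d$ to $\Gamma n_t$. The fractional plan stores nothing, so $\mathrm{LP}=0$. A plan that sends no foldable container to $d$ buys at least $\Gamma$ containers in the first half. By (∗) it stores at least that many at the end of each of the remaining $n_t/6$ rounds. Hence $\mathrm{OPT}\ge\Gamma n_t/6$.

We next show that an error of the same order remains when we compare with OPT instead of LP. A *cover* of a hypergraph is a set of vertices that meets every hyperedge. Dinur et al. [6] proved the following. For all $k\ge3$ and all sufficiently small $\eta>0$, it is NP-hard to distinguish $k$-uniform hypergraphs on $n$ vertices that have a cover of size at most $(1/(k-1)+\eta)n$ from those in which every cover has size at least $(1-\eta)n$.

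**Theorem 3.** *Fix $N\ge1$, $0<\varepsilon<1/3$ and $\kappa>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm always finds a plan of cost at most*

*(a) $\mathrm{OPT}+(1/2-\varepsilon)Nn_p$ on unit instances;*

*(b) $\mathrm{OPT}+\sum_i\big((1/2-\varepsilon)A^S_i+\kappa A^F_i\big)$ on instances with $R=\emptyset$ and no storage costs;*

*(c) $\mathrm{OPT}+\sum_i\big((1/3-\varepsilon)A^S_i+\kappa A^F_i\big)$ on instances with $E_c=\emptyset$ and no storage costs.*

**Proof.** For (a), let $(X,Y)=(F,S)$, $b=N$ and $\Lambda=1$. For (b) and (c), let $(X,Y)=(S,F)$, $b=1$ and $\Lambda=\lceil2\kappa/\varepsilon\rceil$. At every port, type $X$ has price $\Lambda$ and type $Y$ has price $1$. Take a hypergraph with $n$ vertices and minimum cover size $\mu$, and put $\Gamma=\Lambda bn$. An operation is *forbidden* if it costs $\Gamma$ per container. We construct an instance with
$$\mathrm{OPT}=\Lambda b\mu. \tag{9}$$

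*Construction for (a) and (b).* The ports are $o$, $d$, and a pair $u_v,w_v$ for each vertex $v$. In case (b), unfolding is forbidden at all $u_v$ and $w_v$. Each hyperedge $Z$ gets $\Gamma$ consecutive rounds of six periods. The items involving $v$ apply to every $v\in Z$.

1. Port $o$ is supplied with one container of type $Y$. A lane runs from $o$ to $u_v$, with $X$ forbidden.
2. Port $u_v$ is supplied with $b$ containers of type $X$. A lane of capacity $1$, the *link* of $v$, runs from $u_v$ to $w_v$.
3. A lane runs from $w_v$ to $d$, with $X$ forbidden.
4. Port $d$ has demand $1$ and port $w_v$ has demand $b$.
5. Port $w_v$ is supplied with $b$ containers of type $X$. A lane runs from $w_v$ to $u_v$, with $Y$ forbidden.
6. Port $u_v$ has demand $b$.

Only the links are capacitated. The instance has polynomial size.

*Upper bound in (9).* Given a minimum cover, buy $b$ containers of type $X$ at $w_v$ for each of its vertices. In a round for $Z$, choose one vertex $v\in Z$ of the cover and send the $Y$-container along $o,u_v,w_v,d$. Port $w_v$ meets its demand from stock and is replenished in period 5, while $u_v$ keeps its supply for period 6. Every other vertex of $Z$ sends $b$ containers of type $X$ over its link in period 2 and $b$ back in period 5. The total cost is $\Lambda b\mu$.

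*Lower bound in (9).* Since $\Lambda b\mu\le\Gamma$, it suffices to consider a plan of cost less than $\Gamma$. Such a plan uses no forbidden operation and buys fewer than $\Gamma$ containers. Let $U$ be the set of vertices whose link carries a $Y$-container in some round.

We claim that $U$ is a cover. Suppose that $U\cap Z=\emptyset$. Consider the stock at $d$ together with the $Y$-containers at the ports $w_v$ or on their way to $d$. During the rounds for $Z$, this quantity increases only through purchases, and it loses $\Gamma$ containers to the demand at $d$. By (∗), its value at the start of these rounds is at most the number of earlier purchases. So at least $\Gamma$ containers are bought, a contradiction.

Let $\sigma_v$ be the number of $X$-containers at the pair $u_v,w_v$ at the end of a round. No $X$-container is repositioned into or out of the pair. In a round involving $v$, the pair is supplied with $2b$ of them and uses at most $2b$, so $\sigma_v$ never decreases.

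Now take a round in which the link of $v$ carries a $Y$-container. It then carries no $X$-container, so the supply of period 2 stays at $u_v$. After period 5 the pair holds at least $2b$ containers of type $X$, counting those in transit, and period 6 uses at most $b$. Hence $\sigma_v\ge b$ at the end of the horizon for every $v\in U$.

In case (a), (∗) shows that at least $b|U|$ containers are bought. In case (b), every demand of the pair is met by a standard container, so $\sigma_v$ equals the number of standard containers bought at the pair. In both cases the cost is at least $\Lambda b|U|\ge\Lambda b\mu$. This proves (9).

*Construction for (c).* Modify the instance for (b) by adding a port $a_v$ for each vertex, where unfolding is free. Move the supply at $u_v$ to period 1. Replace the lane from $o$ to $u_v$ by two lanes in period 1: one from $o$ to $a_v$, with $X$ forbidden, and one from $u_v$ to $a_v$. The link of $v$ is now a tracked shipment of one container, taken at $a_v$ in period 2 and returned at $w_v$ in period 3. No lane is capacitated.

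The plan described above sends exactly one container over each link, so it carries over with the routes passing through $a_v$. A link that carries a $Y$-container still carries no $X$-container, and the standard container supplied at $u_v$ then stays at $u_v$ or $a_v$. The lower bound argument therefore applies with the triple $u_v,a_v,w_v$ in place of the pair, and (9) holds again.

*The gap.* We have $n_p=2n+2$ in (a) and (b), and $n_p=3n+2$ in (c). In (b) and (c) we also have $\kappa\le\varepsilon\Lambda/2$. In all three cases the permitted error is thus at most $(1-\varepsilon)\Lambda b(n+1)$.

By [6] with $k$ large, it is NP-hard to distinguish $\mu\le\varepsilon n/4$ from $\mu\ge(1-\varepsilon/4)n$. By (9), the optimal costs in these two cases differ by at least $(1-\varepsilon/2)\Lambda bn$. This exceeds the permitted error when $n\ge2/\varepsilon$, so the algorithm would distinguish the two cases. □

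Unless $\mathrm P=\mathrm{NP}$, the exact polynomial time solvability in [12] thus extends neither to shared capacities nor to returns. Parts (b) and (c) also show that no fixed number of foldable containers can replace the standard reserve. When only one of the two features is present, the single standard container that Theorem 1 uses for $q=1$ is the smallest possible integer reserve of that type.

## 5. Conclusions

We have extended the network flow approach for foldable and standard containers to shared vessel capacities and to supplies that depend on earlier decisions. One linear program and polynomially many minimum cost flow computations give a feasible integer plan. Its extra cost is at most that of a reserve at each port whose size is independent of the horizon, the network and the demand.

On unit instances, the worst-case integrality gap is $(1+o(1))N$ containers per port as $N$ grows. Relative to the integer optimum, our hardness bound of $(1/2-\varepsilon)N$ per port leaves a factor of about two open. We have also not determined the smallest foldable reserve that can accompany a single standard container. Quantity discounts, proposed for further study in [12], are not covered by our analysis.
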